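\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\elat}{\mathsf{ELAT}}
\newcommand{\len}{\mathsf{LEN}}
\newcommand{\lat}{\mathsf{lat}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\ddim}{\mathrm{dim}}

\title{Approximation Schemes for the A Priori Traveling Repairman\\ in Doubling Metrics and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\em a priori} traveling repairman problem, each vertex of a metric is active independently with its own given probability. One master tour is fixed in advance, and the repairman follows it from a root while skipping the inactive vertices. The goal is to minimize the expected sum of the arrival times. G{\o}rtz, Nagarajan and Navidi approximated this problem within a large constant factor. We give a deterministic $(1+\varepsilon)$-approximation algorithm for metrics of bounded doubling dimension, which include Euclidean space of any fixed dimension. It runs in polynomial time with an exponent that depends on neither $\varepsilon$ nor the dimension. We also give a polynomial-time approximation scheme for tree metrics. Both results allow arbitrary non-uniform probabilities.
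\end{abstract}

\noindent{\bf Keywords:} Traveling Repairman Problem, A Priori Optimization, Approximation Schemes, Doubling Metrics

\section{Introduction}

A repair or delivery service seldom knows which customers will call on a given day, but it often knows how likely each one is to call. {\em A priori} optimization \cite{Jaillet,BJO} models a planner who uses this knowledge once. The planner commits to an order on all potential customers, and each day's route is obtained by leaving out those who are absent. No daily computation is needed, and the routes change little from day to day.

We study this model for the traveling repairman problem (TRP), where the cost of a route is the total time that customers wait. Constant-factor approximations for {\em a priori} TRP were found by van Ee and Sitters \cite{vES} for uniform probabilities, and by G{\o}rtz, Nagarajan and Navidi \cite{GNN} for non-uniform ones. In general metrics some constant loss is unavoidable, even when every customer is certain to call. In the plane and on trees, however, the deterministic TRP can be solved to any desired accuracy \cite{Sitters14}. It is natural to ask whether this survives when the customers are random.

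The obstacle is that a master tour has no fixed set of edges. Any two vertices may become consecutive, with a probability that depends on everything placed between them. A dynamic program that records where a route crosses a boundary therefore cannot evaluate a master tour. We show that, for the latency objective, this dependence can be confined to pieces of bounded complexity at an arbitrarily small loss.

\subsection{Problem Definition.}

The input is a set $V$ of $n$ vertices, a root $r$, and symmetric rational distances $d$ on $V\cup\{r\}$ that satisfy the triangle inequality. Distinct vertices may share a location. Each $v\in V$ has a rational probability $p_v$, and the {\em active set} $A$ contains each $v$ independently with probability $p_v$. Vertices with $p_v=0$ are irrelevant, so we assume $p_v>0$.

A {\em master tour} $\tau$ is an ordering of $V$. Given $A$, the repairman starts at $r$ and visits $A$ in the order $\tau$. The {\em latency} of $v\in A$ is the distance traveled until $v$ is visited. We write $\lat_\tau(v)$ for its expectation conditioned on $v\in A$. The objective is
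$$\elat(\tau)=\sum_{v} p_v\cdot \lat_\tau(v),$$
and its minimum is $\opt$. A metric has {\em doubling dimension} at most $\ddim$ if every ball can be covered by $2^{\ddim}$ balls of half the radius.

\subsection{Results.}

Our main result is an efficient approximation scheme.

\begin{theorem}\label{thm:doubling}
For every $\varepsilon\in(0,1]$ there is a deterministic $(1+\varepsilon)$-approximation algorithm for {\em a priori} TRP under independent probabilities in metrics of doubling dimension at most $\ddim$. Its running time is $f(\varepsilon,\ddim)$ times a fixed polynomial in the input size, for some function $f$.
\end{theorem}

This covers points in $\mathbb{R}^k$ for every fixed $k$. (Round the distances up to rationals and take the shortest-path closure. Costs change by a factor arbitrarily close to one, and the doubling dimension stays $O(k)$.) Trees can have unbounded doubling dimension, but the same outer algorithm handles them with different subroutines.

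\begin{theorem}\label{thm:tree}
For every fixed $\varepsilon\in(0,1]$ there is a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm for {\em a priori} TRP under independent probabilities on edge-weighted trees.
\end{theorem}

To our knowledge, only constant factors were previously known for {\em a priori} TRP in the plane or on trees, even with uniform probabilities. The form of Theorem~\ref{thm:doubling} cannot be improved much. Unless P${}={}$NP, the special case $p\equiv1$ has no approximation scheme in general metrics (see \cite{Blum,GNN}) and no fully polynomial one in the plane \cite{SD}. Our function $f$ grows very quickly, and we have not tried to optimize it.

\subsection{Related Work.}

{\em A priori} routing goes back to Jaillet \cite{Jaillet}; see \cite{BJO} for early results. For {\em a priori} TSP with independent probabilities, Shmoys and Talwar \cite{ST} obtained a $4$-approximation by building a tour on a random sample. Blauth et al.\ \cite{BNPV} improved the ratio. We use sampling in a similar spirit, but only in the analysis.

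For {\em a priori} TRP, the algorithm of \cite{GNN} reduces non-uniform probabilities to the uniform case of \cite{vES}, losing a factor of about $6.27$. A main step there shows that co-located vertices of {\em equal} probability can be visited consecutively at no loss \cite[Theorem 2.6]{GNN}. Our starting point is an extension of this fact to unequal probabilities (Lemma~\ref{lem:merge}). In \cite{GNN} it serves to split a vertex into copies, while we use it to merge nearby vertices. We also use the estimate of \cite[Lemma 2.3]{GNN} for the effect of scaling probabilities.

The deterministic TRP has constant-factor approximations in general metrics \cite{Blum,CGRT} and is NP-hard on trees \cite{Sitters02}. Arora and Karakostas \cite{AK} gave quasi-polynomial schemes for trees and Euclidean space. Sitters \cite{Sitters14} gave polynomial schemes for trees and the plane. Recently, Skachkov and Dorn \cite{SD} gave an efficient scheme for $\mathbb{R}^k$; it allows vertex weights, which we do not treat. From \cite{Sitters14,SD} we take the division of a tour into shifted geometric phases, each with a bounded number of segments. Their phases are intervals of time, whereas ours are defined by the expected number of waiting customers. The rounding of weights in Section~\ref{sec:dp} is from \cite{SD}.

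Finally, we follow Rao and Smith \cite{RS} and Klein \cite{Klein} in simplifying a light spanner before running a dynamic program. Light spanners in doubling metrics are due to Gottlieb \cite{Gottlieb} and Borradaile, Le and Wulff-Nilsen \cite{BLW}. The proof of Lemma~\ref{lem:contract} adapts the removal of dense balls from Bartal, Gottlieb and Krauthgamer \cite{BGK} and uses a ball separator as in \cite{HM}.

\section{{\em A Priori} TRP in Doubling Metrics}

The algorithm improves a master tour $\pi$ repeatedly. It cuts $\pi$ into phases, reoptimizes each phase separately, and concatenates the results.

A {\em tour on} $U\subseteq V$ is an ordering $\tau$ of $U$. Its {\em weight} is $p(\tau)=p(U)=\sum_{v\in U}p_v$, and $\len(\tau)$ is the expected length of the shortcut tour including the return to $r$. For $v\in U$ and $R\ge0$ let
$$x_\tau(v)=1+\sum_{u\text{ after }v}p_u,\qquad G_R(\tau)=\elat(\tau)+R\cdot\len(\tau),\qquad \opt_R(U)=\min_{\tau\text{ on }U}G_R(\tau).$$
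Thus $G_R$ is the cost of a phase when an expected $R$ further customers wait for it to end. Algorithm~\ref{alg} uses an absolute constant $C$ and a threshold $R_0$, both from Lemma~\ref{lem:heavy}.

\begin{algorithm}[h]
\caption{Approximation scheme for {\em a priori} TRP}\label{alg}
\begin{algorithmic}[1]
\State $m\gets\lceil 4(4C+21)/\varepsilon\rceil$ and $\Gamma\gets 2^m$.
\State $\pi\gets$ the vertices in non-decreasing order of distance from $r$.
\For{$1+\lceil\log_2 n\rceil$ rounds}
\For{$s=0,\dots,m-1$}
\State $R_i\gets R_0\,2^s\,\Gamma^{i-1}$ for $i\ge1$.
\State $V_0\gets\{v: x_\pi(v)\le R_1\}$ and $V_i\gets\{v:R_i<x_\pi(v)\le R_{i+1}\}$ for $i\ge1$.
\State Find a tour $\tau_0$ on $V_0$ by Lemma~\ref{lem:last}, with $\delta=1/m$ and $\bar W=\Gamma R_0$.
\State Find a tour $\tau_i$ on each nonempty $V_i$, $i\ge 1$, by Lemma~\ref{lem:heavy}, using $R_i$ and $\pi|_{V_i}$.
\State $\pi^s\gets$ the concatenation $\cdots\tau_2\,\tau_1\,\tau_0$.
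\EndFor
\State $\pi\gets$ the tour of least $\elat$ among $\pi^0,\dots,\pi^{m-1}$.
\EndFor
\State \Return $\pi$.
\end{algorithmic}
\end{algorithm}

\subsection{Overview of Analysis.}

Section~\ref{sec:merge} shows that all vertices at one location can be treated as a single vertex. The last phase $V_0$ has bounded weight, so it can be rounded to a bounded number of locations and solved by enumeration (Section~\ref{sec:last}).

The other phases are the main part (Section~\ref{sec:heavy}). Suppose that $\pi$ spends expected length $T$ on a phase with threshold $R$. The choice of the shift $s$ lets us afford an additive error $O(RT)$, which has two consequences. We may move vertices by a small multiple of $T/R$, and we may postpone a small fraction of the weight to the end of the phase. Together these leave only one distance scale, $T/R$, at which randomness matters. We then make a sparse set of locations certain to be visited. This cuts an optimal tour into fixed edges and random pieces, and each random piece lies in a cluster of bounded size. A dynamic program over a graph of bounded treewidth finds a good solution of this form.

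Section~\ref{sec:overall} adds up the errors. The treewidth bound is proved last, in Section~\ref{sec:tw}.

Throughout, $O(\cdot)$ hides only absolute constants. We assume $\ddim\ge1$ and put $\lambda=4^{\ddim}$. In every subspace of the metric, each ball $B(x,\ell)$ is covered by $\lambda$ balls of radius $\ell/2$. Hence, for $k\ge1$, a ball of radius $k\sigma$ contains at most $N(k)=\lambda^{\lceil\log_2 2k\rceil}$ points at pairwise distances greater than $\sigma$. Note that $N$ grows polynomially. A {\em $\sigma$-net} is a maximal set of points at pairwise distances greater than $\sigma$; ours always contain $r$.

\subsection{Merging Co-located Vertices.}\label{sec:merge}

This subsection holds in every metric. For a tour $\tau$, let $\mathrm{pred}(v)$ be the last active vertex before $v$, or $r$ if there is none. Put $c_\tau(v)=p_v\,\E[d(\mathrm{pred}(v),v)]$. The edge entering $v$ delays $v$ and all later active vertices. By independence,
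\begin{equation}\label{eq:formula}
\elat(\tau)=\sum_v c_\tau(v)\,x_\tau(v),\qquad\text{and also}\qquad \sum_v c_\tau(v)\le\len(\tau)\le2\sum_v c_\tau(v).
\end{equation}
In particular, $\elat$ and $\len$ can be computed in polynomial time. The next facts follow from \eqref{eq:formula} and the triangle inequality.
\begin{itemize}
\item[(F1)] Deleting vertices increases neither $\len$ nor the value $\lat(v)$ of a remaining vertex.
\item[(F2)] $\elat(\tau\tau')\le\elat(\tau)+p(\tau')\len(\tau)+\elat(\tau')$ and $\len(\tau\tau')\le\len(\tau)+\len(\tau')$.
\item[(F3)] $\elat(\tau)\le(1+p(\tau))\len(\tau)$.
\item[(F4)] If $p(\tau)=W$ and each vertex is moved by at most $\sigma$, then $\len(\tau)$ changes by at most $2\sigma W$ and $\elat(\tau)$ by at most $2\sigma W(1+W)$.
\end{itemize}
If a set of weight $w$ contains an active vertex with probability $q$, then
\begin{equation}\label{eq:qw}
(1-q)\,w\le q\le w .
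\end{equation}
The first inequality holds because $1-q=\prod(1-p_v)\le 1/\prod(1+p_v)\le1/(1+w)$.

\begin{lemma}\label{lem:merge}
For every $U$ and $R\ge0$, some tour attaining $\opt_R(U)$ visits the vertices of each location consecutively.
\end{lemma}
\begin{proof}
Let $\tau$ be a tour, and let $S=\{v_1,\dots,v_k\}$ be the vertices at one location, in the order of $\tau$. Let $\tau^j$ be obtained by moving all of $S$ to the position of $v_j$. Independently of $A$, draw $J$ from the distribution of the first active index in $S$, conditioned on there being one. We show that $\E[G_R(\tau^J)]\le G_R(\tau)$. This suffices, since the move does not split a location that is already consecutive.

In the route defined by $\tau$, skip all active vertices of $S$ except the first. The resulting walk has the same distribution as the route of $\tau^J$. So neither $\len$ nor the latency of a vertex outside $S$ increases in expectation.

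Let $L_j$ be the expected length of the path that goes from $r$ through the active vertices outside $S$ that precede $v_j$, and then to the location of $S$. We have $L_1\le\dots\le L_k$ and $\lat_\tau(v_j)\ge L_j$. In $\tau^j$, every vertex of $S$ has conditional latency $L_j$. It remains to prove $p(S)\,\E[L_J]\le\sum_j p_{v_j}L_j$.

Fix $j$. Let $w,w'$ be the weights of $\{v_1,\dots,v_j\}$ and of the rest of $S$, and let $q,q'$ be the probabilities that these sets contain an active vertex. By \eqref{eq:qw} we have $(1-q)\,w\,q'\le q\,w'$. Therefore
$$\Pr[J\le j]=\frac{q}{q+(1-q)q'}\ge\frac{w}{w+w'} .$$
So $J$ is stochastically smaller than an index drawn in proportion to $p_{v_j}$. The required inequality follows because $L_j$ is non-decreasing.
\end{proof}

\subsection{Analysis for the Last Phase.}\label{sec:last}

\begin{lemma}\label{lem:last}
Let $\delta\in(0,1]$ and $\bar W\ge1$. Given $U$ with $p(U)\le\bar W$, one can find a tour on $U$ with $\elat\le(1+\delta)\opt_0(U)$. The running time is a function of $\delta,\bar W,\lambda$ times a fixed polynomial.
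\end{lemma}
\begin{proof}
Let $D=\sum_{v\in U}p_v\,d(r,v)\le\opt_0(U)$; we may assume $D>0$. Put $\theta=\delta/(66\bar W^2)$ and $U'=\{v\in U:d(r,v)\le D/\theta\}$. Then $p(U\setminus U')\le\theta$.

We visit $U\setminus U'$ last, in any order. Every tour has $\lat(v)\le d(r,v)+2D$, as one sees by returning to $r$ after each visit. By (F1),
$$\opt_0(U)\ge\opt_0(U')+\sum_{v\in U\setminus U'}p_v\,d(r,v).$$
So the vertices outside $U'$ cause an additive error of at most $2\theta D$.

Move each vertex of $U'$ to the nearest point of a $\theta D$-net of $U'\cup\{r\}$. By (F4), the cost of each tour on $U'$ changes by at most $4\theta\bar W^2D$. At most $N(1/\theta^2)$ locations remain. By Lemma~\ref{lem:merge}, trying all their orders solves the moved instance exactly. The total error is at most $2\theta D+8\theta\bar W^2D\le\delta D$.
\end{proof}

\subsection{Analysis for the Other Phases.}\label{sec:heavy}

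\begin{lemma}\label{lem:heavy}
There is an absolute constant $C$ such that for every integer $\Gamma\ge4$ there is a number $R_0=R_0(\Gamma,\lambda)\ge\Gamma^3$ with the following property. Given $R\ge R_0$, a set $U$ with $p(U)\le\Gamma R$, and a tour $\pi$ on $U$, one can find a tour $\tau$ on $U$ with
$$G_R(\tau)\le\opt_R(U)+C\cdot R\cdot\len(\pi).$$
The running time is a function of $\Gamma,\lambda$ times a fixed polynomial.
\end{lemma}

In this subsection, {\em bounded} means bounded by a function of $\Gamma$ and $\lambda$. Let $W=p(U)$ and $T=2\len(\pi)$. If $T=0$ or $W\le R$, then $\pi$ itself is good enough by (F3). Assume otherwise, and define
$$\zeta=R/\Gamma,\qquad K=\lfloor W/\zeta\rfloor-3,\qquad M_j=R+W-j\zeta\quad(0\le j\le K).$$
Then $\zeta\ge\Gamma^2$, $1\le K<\Gamma^2$ and $R\le M_j\le2\Gamma R$. Since $\len(\pi)\le T$, (F3) shows that an optimal tour $\tau^*$ satisfies
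\begin{equation}\label{eq:crude}
G_R(\tau^*)=\opt_R(U)\le2\Gamma RT,\qquad\len(\tau^*)\le2\Gamma T .
\end{equation}
So losing a factor $1+O(1/\Gamma)$ costs only $O(RT)$.

\subsubsection{Schedules.}\label{sec:sched}

A {\em schedule} consists of points $t_0=r,t_1,\dots,t_K,t_{K+1}=r$ and tours $\xi_0,\dots,\xi_K$ on disjoint subsets of $U$, such that
\begin{equation}\label{eq:quota}
p(\xi_0)+\dots+p(\xi_{j-1})\ge(j-1)\zeta\qquad\text{for }j=1,\dots,K.
\end{equation}
Let $\Lambda_j$ be the expected length of the path from $t_j$ through the active vertices of $\xi_j$ to $t_{j+1}$. The {\em value} of the schedule is $\sum_jM_j\Lambda_j$.

\begin{lemma}\label{lem:complete}
In any metric in which $\len(\pi)\le T$, a schedule of value at most $\opt_R(U)+O(RT)$ yields a tour on $U$ with $G_R\le\opt_R(U)+O(RT)$.
\end{lemma}
\begin{proof}
Let $\xi=\xi_0\cdots\xi_K$, and let $\beta$ be the restriction of $\pi$ to the other vertices. By \eqref{eq:quota}, $p(\beta)<5\zeta\le 2R$. Facts (F1)--(F3) give
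$$G_R(\xi\beta)\le\elat(\xi)+(R+p(\beta))\len(\xi)+O(RT).$$
By \eqref{eq:formula}, $\elat(\xi)\le\len(\xi)+\sum_vp_v\sum_{u\text{ before }v}c_\xi(u)$. For $v$ in $\xi_j$, the inner sum is at most $\Lambda_0+\dots+\Lambda_j$. Also $\len(\xi)\le\sum_j\Lambda_j$. Hence
\begin{align*}
\elat(\xi)+(R+p(\beta))\len(\xi)&\le\sum_j\Lambda_j\Big(1+R+W-\sum_{i<j}p(\xi_i)\Big)\\
&\le\sum_j\Lambda_j(M_j+\zeta+1)\le\Big(1+\frac2\Gamma\Big)\sum_jM_j\Lambda_j .
\end{align*}
The lemma follows from \eqref{eq:crude}.
\end{proof}

\subsubsection{Simplifying the instance.}

\paragraph{Rounding.} Let $\sigma=T/(\Gamma^2R)$, and move each vertex to the nearest point of a $\sigma$-net of $U\cup\{r\}$. By (F4), the cost $G_R$ of every tour changes by at most $2\sigma W(1+W+R)\le4RT$. Moreover, $\len(\pi)$ becomes at most $T/2+2T/\Gamma\le T$. So we may work in the moved instance, where \eqref{eq:crude} still holds.

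We call the net points {\em sites}. Site $s$ has weight $w_s$, and it is {\em active} if one of its vertices is, which happens with probability $q_s$. By Lemma~\ref{lem:merge}, we may take $\tau^*$ to be an ordering of the sites. We may also assume that the site $r$ comes first, and we put $q_r=1$.

\paragraph{Removing light sites.} Let $\omega=1/(2N(8\Gamma^3))$. A site $s\ne r$ is {\em light} if $w_s<\omega$. We discard all light sites.

\begin{lemma}\label{lem:light}
The light sites have total weight at most $\zeta$.
\end{lemma}
\begin{proof}
Put $\Delta_0=8\Gamma^3\sigma=8T/\zeta$. The light sites in any ball of radius $\Delta_0$ weigh at most $1/2$ in total. Restrict $\pi$ to the vertices at light sites, and consider a light site $s$ with $d(r,s)>\Delta_0$. With probability at least $q_s/2\ge w_s/4$, it is the only active light site in $B(s,\Delta_0)$. In that case the route enters $s$ by an edge longer than $\Delta_0$. So these sites weigh at most $4T/\Delta_0=\zeta/2$ in total. The light sites in $B(r,\Delta_0)$ add at most $1/2\le\zeta/2$.
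\end{proof}

\paragraph{Clustering.} Let $\Delta=24\Gamma^5\sigma=24\Gamma^2T/\zeta$. We apply the usual ball-growing procedure to the remaining sites. For this step only, $r$ is given weight $W$ and is chosen first.

Take a heaviest remaining site $x$. Find the least integer $k\ge0$ such that the remaining weight in $B(x,(k+1)\Delta)$ is at most $1+\frac1{2\Gamma^2}$ times that in $B(x,k\Delta)$. The remaining sites of the smaller ball form a {\em cluster}, and the other remaining sites of the larger ball are discarded. Repeat with the sites that are left.

The discarded weight is at most $2W/(2\Gamma^2)\le\zeta$, and distinct clusters are more than $\Delta$ apart. If $k\ge1$, then $(1+\frac1{2\Gamma^2})^k\le N(24\Gamma^5k)$, because $x$ is heaviest. So $k$ is bounded. Hence there is a bounded $b\ge1$ such that every cluster has at most $b$ sites and diameter at most $b\sigma$. Since $b$ does not depend on $R$, we can now set
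$$R_0=b\,\Gamma^3 .$$
Let $X$ be the union of the clusters. It contains $r$, and its weight is at least $W-2\zeta$.

\paragraph{A light graph.} We use the following theorem \cite[Theorem 1]{BLW}. In a finite metric of doubling dimension $k$, the greedy $(1+\eta)$-spanner has length at most $\eta^{-O(k)}$ times that of a minimum spanning tree. This graph preserves all distances up to a factor $1+\eta$ and is computable in polynomial time.

Let $H$ be the greedy $(1+1/\Gamma)$-spanner of $X$ together with all edges inside clusters. We claim that its total length satisfies
\begin{equation}\label{eq:lightH}
d(H)\le\kappa T\qquad\text{for a bounded }\kappa\ge1 .
\end{equation}
By \eqref{eq:qw}, every site of $X$ has $q_s\ge\omega/2$. So two consecutive sites of $\tau^*|_X$ are both active with probability at least $\omega^2/4$. By \eqref{eq:crude}, $X$ therefore has a spanning path of length at most $8\Gamma T/\omega^2$, which bounds the spanner. The cluster edges have total length at most $|X|b^2\sigma\le(1+W/\omega)b^2\sigma$, and $\sigma\le W\sigma\le T$. This proves \eqref{eq:lightH}.

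Finally, let $Y$ be a $(T/\Gamma^3)$-net of $X$. By \eqref{eq:lightH}, $|Y|\le N(\kappa\Gamma^3)$ is bounded.

\subsubsection{A near-optimal plan.}

We use two kinds of {\em links}.
\begin{itemize}
\item A {\em plain link} is an edge of $H$. Its cost is its length.
\item A {\em service link} $(a;s_1,\dots,s_k;a')$ consists of sites of one cluster, where $k\ge1$ and $s_1,\dots,s_k$ are distinct. It joins $a$ to $a'$ and {\em serves} $s_1,\dots,s_k$. Its cost is the expected length of the path from $a$ through the active $s_i$ to $a'$.
\end{itemize}
A link can be traversed in either direction at the same cost. The link $(a;a;a)$ is allowed and has cost zero.

A {\em plan} consists of points $t_0=r$, $t_1,\dots,t_K\in Y$, $t_{K+1}=r$, and walks $P_0,\dots,P_K$ made of links, where $P_j$ leads from $t_j$ to $t_{j+1}$. No site may be served twice. The links of $P_j$ have {\em level} $j$, and the value of the plan is $\sum_jM_j\,\cost(P_j)$.

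\begin{lemma}\label{lem:plan}
There is a plan of value at most $\opt_R(U)+O(RT)$ in which, for each $j=1,\dots,K$, the levels below $j$ serve weight at least $j\zeta$.
\end{lemma}
\begin{proof}
Restrict $\tau^*$ to $X$. For a vector $q$ of site probabilities, let $\ell_s(q)$ be the expected length of the path through the active sites up to and including the position of $s$. Let $\ell(q)$ be the expected length of the closed tour, and put
$$\Psi(q)=R\,\ell(q)+\sum_{s\in X}w_s\,\ell_s(q).$$
For the true probabilities $q$ we have $\Psi(q)\le\opt_R(U)$, since conditioning on $s$ being active can only lengthen the path up to $s$.

\medskip\noindent{\em Choosing anchors.}
Make each site $s\neq r$ an {\em anchor} independently with probability $\alpha_s=\min\{1,w_s/\Gamma\}$. The root is an anchor at both ends of the tour. Let $\Psi'$ be the value of $\Psi$ after the probabilities of the anchors are raised to one. Always $\Psi'\ge\Psi(q)$.

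Averaged over the choice of anchors, site $s$ is visited with probability
$$q'_s=q_s+(1-q_s)\alpha_s\le(1+1/\Gamma)\,q_s,$$
by \eqref{eq:qw}. Each of $\ell$ and $\ell_s$ is a sum of terms $d(i,j)\,q_iq_j\prod_{i<k<j}(1-q_k)$. Replacing $q$ by $q'$ multiplies each term by at most $(1+1/\Gamma)^2$. So \eqref{eq:crude} gives
$$\E[\Psi'-\Psi(q)]\le6RT,\qquad \ell(q')\le4\Gamma T.$$

Let $s^-$ and $s^+$ be the anchors just before and just after $s$. They are independent of whether $s$ is an anchor. Since $w_s(1-\alpha_s)\le\Gamma\alpha_s$,
$$\E\sum_{s\text{ not an anchor}}w_s\,d(s^-,s)\le\Gamma\sum_{s\ne r}\alpha_s\,\E[d(s^-,s)]\le4\Gamma^2T .$$
Here the middle sum is at most the expected length of the tour through the anchors, which is at most $\ell(q')$. The same bound holds for $s^+$.

Call a non-anchor {\em remote} if it is farther than $\Delta$ from $s^-$ or from $s^+$. The expected weight of the remote sites is at most $8\Gamma^2T/\Delta=\zeta/3$. By Markov's inequality, we can fix the anchors so that the remote sites weigh at most $\zeta$ and $\Psi'\le\opt_R(U)+18RT$. Delete the remote sites. Each remaining non-anchor now lies in the same cluster as its two neighboring anchors.

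\medskip\noindent{\em Building the walk.}
Go through the anchors in order. At anchor $a$, first take the link $(a;a;a)$. Then move to the next anchor by the service link that serves the sites between them. If there are no such sites, use a shortest path of $H$ instead. Stop on returning to $r$ at the end of the tour. This closed walk serves weight at least $W-3\zeta\ge K\zeta$.

For a link $e$ of the walk, let $y^-(e)$ and $y^+(e)$ be the weights served strictly before and strictly after it. In $\Psi'$, the expected length between two consecutive anchors is multiplied by at least $R$ plus the weight of all sites from the second anchor onward. Deleting remote sites only shortens these lengths. Hence
\begin{equation}\label{eq:links}
\sum_e\cost(e)\,(R+y^+(e))\le(1+1/\Gamma)\,\Psi' .
\end{equation}

\medskip\noindent{\em Assigning levels.}
Give $e$ the level $j(e)=\min\{K,\lfloor y^-(e)/\zeta\rfloor\}$. Then the levels below $j$ serve weight at least $j\zeta$. Also $j(e)\zeta\ge y^-(e)-4\zeta$.

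A link of positive cost serves only non-anchors. There are at most $b$ of them and each weighs less than $\Gamma$, so the link serves weight at most $b\Gamma\le\zeta$. For such a link, $W-y^-(e)\le y^+(e)+4\zeta$, and so
$$M_{j(e)}\le R+y^+(e)+8\zeta\le(1+8/\Gamma)(R+y^+(e)).$$
By \eqref{eq:links} and \eqref{eq:crude}, $\sum_eM_{j(e)}\cost(e)\le\opt_R(U)+O(RT)$.

At each of the $K$ changes of level, add a detour in $H$ to the nearest point of $Y$ and back. This increases the value by at most $K\cdot(4T/\Gamma^3)\cdot2\Gamma R\le8RT$, and the result is a plan.
\end{proof}

\subsubsection{Computing a schedule.}\label{sec:dp}

For a forest $F$ on $X$, whose edges need not belong to $H$, let $H/F$ be obtained from $H$ by identifying the vertices of each component of $F$. The following lemma is proved in Section~\ref{sec:tw}.

\begin{lemma}\label{lem:contract}
Let $H$ be a graph on a set $X$ of distinct points of the metric, and let $\gamma>0$. One can find in polynomial time a forest $F$ on $X$ with $d(F)\le\gamma\,d(H)$, such that the treewidth of $H/F$ is at most a function of $\gamma$ and $\lambda$.
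\end{lemma}

Apply it with $\gamma=1/(\kappa\Gamma^3)$, so that $d(F)\le T/\Gamma^3$. Enumerate the boundedly many choices of $t_1,\dots,t_K\in Y$. We search for plans {\em in $H/F$}: links keep their true costs, but $P_j$ only has to be a walk after the identifications. By Euler's theorem, this is a condition on the connectivity and the degree parities of the multiset of level-$j$ links. In particular, no level needs more than two copies of a plain link.

\paragraph{The dynamic program.} Call the edges of $H$ and the clusters {\em objects}. Each object has a bounded number of options. For an edge we choose a multiplicity in $\{0,1,2\}$ at each level. For a cluster we choose service links that serve disjoint sets of its sites, and a level for each link.

Compute a rooted binary tree decomposition of $H/F$ of bounded width and logarithmic depth \cite{Bod,BH}. Add the images of $t_0,\dots,t_{K}$ to every bag. Each object is a clique of $H$, so its image lies in some bag. By attaching balanced trees of duplicate bags, we give each object its own leaf and keep the depth $h=O(\log n)$.

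A partial solution at a node chooses options for all objects below the node. It is admissible if, at every level, each vertex outside the bag has even degree and each component of the chosen links meets the bag. Its state records, for each level $j$:
\begin{enumerate}
\item the degree parities of the bag vertices;
\item which bag vertices are touched, and how they are divided among the components;
\item an estimate of the weight served by the levels below $j$.
\end{enumerate}
Suppose that the clusters below the node have total weight $W'$. The estimate is the sum of the children's estimates (at a leaf, the true value), rounded down to a multiple of $W'/((h+1)\Gamma^2)$. It is zero if $W'=0$. The nodes of one depth lose at most $W/((h+1)\Gamma^2)$ in total. So the estimates at the root are below the true values by at most $W/\Gamma^2\le\zeta$.

The states of the children determine the state and the admissibility of their union. It therefore suffices to keep a cheapest partial solution for each state. At the root we require, for each $j$, the Euler conditions for a walk from $t_j$ to $t_{j+1}$ and an estimate of at least $(j-1)\zeta$. The plan of Lemma~\ref{lem:plan}, with surplus pairs of plain links removed, meets these requirements. So we find a plan in $H/F$ of value at most $\opt_R(U)+O(RT)$.

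The number of states at a node is a bounded multiple of $((h+1)\Gamma^2+1)^K$. This is at most a bounded multiple of $n$, which gives the running time in Lemma~\ref{lem:heavy}.

\paragraph{Undoing the identifications.} Fix a level $j$. Add two copies of every tree of $F$ that contains $t_j$ or an end of a level-$j$ link. The result is connected and contains $t_j$ and $t_{j+1}$. Each tree has an even number of vertices whose degree parity is wrong for a walk from $t_j$ to $t_{j+1}$, since the parity is right in $H/F$. Some edge set of that tree has exactly these vertices as its odd-degree vertices. Delete one copy of this set. Connectivity is preserved, so an Euler walk from $t_j$ to $t_{j+1}$ exists.

Let $\xi_j$ list the vertices of the served sites in the order of this walk. Then $\Lambda_j\le\cost(P_j)+2d(F)$, and \eqref{eq:quota} holds. We have obtained a schedule whose value exceeds that of the plan by at most $(K+1)\cdot2\Gamma R\cdot2T/\Gamma^3\le4RT$. Lemma~\ref{lem:complete} now completes the proof of Lemma~\ref{lem:heavy}. \qed

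\subsection{Overall Analysis.}\label{sec:overall}

This subsection uses the metric only through Lemmas~\ref{lem:last} and~\ref{lem:heavy}.

\begin{lemma}\label{lem:round}
One round of Algorithm~\ref{alg} replaces $\pi$ by a tour of expected latency at most $\opt+\frac\varepsilon4\,\elat(\pi)$.
\end{lemma}
\begin{proof}
Let $\tau$ be a master tour and $R\ge1$. The vertices with $x_\tau(v)>R$ form a prefix of $\tau$, and the other vertices have total weight at most $R$. Let $L_\tau(R)$ be the value of $\len$ for this prefix. By \eqref{eq:formula},
\begin{equation}\label{eq:geo}
\sum_{k\ge0}R_02^k\,L_\tau(R_02^k)\le2\sum_vc_\tau(v)\sum_{k:\,R_02^k<x_\tau(v)}R_02^k\le4\,\elat(\tau).
\end{equation}

Now let $\tau^*$ be an optimal master tour, and fix the shift $s$. For $i\ge1$ we have $p(V_0\cup\dots\cup V_{i-1})\le R_i$. In particular $p(V_0)\le\Gamma R_0$ and $p(V_i)\le\Gamma R_i$, so both subroutines apply. By (F2),
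\begin{equation}\label{eq:concat}
\elat(\pi^s)\le\elat(\tau_0)+\sum_{i\ge1}G_{R_i}(\tau_i).
\end{equation}

Put $O_i=\sum_{v\in V_i}p_v\lat_{\tau^*}(v)$, so that $\sum_{i\ge0}O_i=\opt$. By (F1), $\elat(\tau_0)\le(1+1/m)O_0$. For $i\ge1$, let $\alpha$ be the restriction of $\tau^*$ to $\{v\in V_i:x_{\tau^*}(v)>R_i\}$, and let $\beta$ be the restriction of $\pi$ to the rest of $V_i$. Then
$$\elat(\alpha)\le O_i,\qquad\len(\alpha)\le L_{\tau^*}(R_i),\qquad p(\beta)\le R_i,\qquad\len(\beta)\le\len(\pi|_{V_i})\le L_\pi(R_i).$$
Facts (F2) and (F3) give $G_{R_i}(\alpha\beta)\le O_i+2R_iL_{\tau^*}(R_i)+3R_iL_\pi(R_i)$. By Lemma~\ref{lem:heavy},
$$G_{R_i}(\tau_i)\le O_i+2R_iL_{\tau^*}(R_i)+(C+3)R_iL_\pi(R_i).$$
As $s$ and $i$ vary, $R_i$ takes each value $R_02^k$ exactly once. Averaging \eqref{eq:concat} over $s$ and using \eqref{eq:geo}, we get
$$\min_s\elat(\pi^s)\le\opt+\frac{9\,\opt+4(C+3)\elat(\pi)}{m}\le\opt+\frac{4C+21}{m}\,\elat(\pi).\qedhere$$
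\end{proof}

The initial tour has $\lat(v)\le2n\,d(r,v)$ for all $v$, so its cost is at most $2n\,\opt$. After $t=1+\lceil\log_2n\rceil$ rounds, the cost is at most
$$\frac{\opt}{1-\varepsilon/4}+\Big(\frac\varepsilon4\Big)^t\,2n\,\opt\le(1+\varepsilon)\,\opt .$$
The algorithm makes $O(m\log^2n)$ subroutine calls, and their parameters depend only on $\varepsilon$ and $\ddim$. This proves Theorem~\ref{thm:doubling}, once Lemma~\ref{lem:contract} is established.

\subsection{Ensuring Bounded Treewidth.}\label{sec:tw}

We now prove Lemma~\ref{lem:contract}. All balls are taken in $X$. Consider a family of disjoint nonempty subsets of $X$, called {\em blocks}. Two blocks are adjacent in the {\em graph of the family} if an edge of $H$ joins them. The {\em reach} $\rho(z)$ of a block $z$ is its diameter plus the length of the longest edge of $H$ with an end in $z$. Define
$$\load(x,\ell)=\sum_{z:\ d(x,z)\le\ell}\min\{\rho(z)/\ell,\,1\}.$$
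We need two observations.
\begin{itemize}
\item[(a)] If $\ell\le\ell'\le2\ell$, then $\load(x,\ell')\le\lambda\max_y\load(y,\ell)$. This follows by covering $B(x,2\ell)$ with $\lambda$ balls of radius $\ell$.
\item[(b)] Given $x$ and $\ell$, put $I_t=\{z:d(x,z)\le t\}$ and $S_t=\{z\in I_t:d(x,z)+\rho(z)>t\}$. A block of $I_t\setminus S_t$ is contained in $B(x,t)$, and all its neighbors belong to $I_t$. For uniform $t\in[\ell,2\ell]$ we have $\Pr[z\in S_t]\le\min\{\rho(z)/\ell,1\}$. So some $t\in[\ell,2\ell]$ has $|S_t|\le2\,\load(x,2\ell)$.
\end{itemize}

\begin{lemma}\label{lem:sparse}
If all loads of a family are at most $Q$, where $Q\ge1$, then its graph has treewidth $O(\lambda^2Q)$.
\end{lemma}
\begin{proof}
Let $Z$ be any set of $k=\lceil2\lambda^2(2Q+1)\rceil$ blocks, and mark one point in each. Let $B(x,\ell)$ be a smallest ball with at least $k/(2\lambda^2)$ marked points; then $\ell>0$. The ball $B(x,2\ell)$ is covered by $\lambda^2$ balls of radius $\ell/2$, so it has at most $k/2$ marked points.

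By (b), choose $t$ with $|S_t|\le2Q$. After deleting $S_t$, each component lies inside $I_t$ or outside it. In either case it contains at most $k-k/(2\lambda^2)\le k-2Q-1$ members of $Z$.

The standard recursive construction of a tree decomposition now applies. Given an interface $Z$, create the bag $Z\cup S_t$. Then recurse on each component together with $S_t$, with an interface made of $S_t$ and the members of $Z$ in that component. This interface has fewer than $k$ blocks, so it can be padded to size $k$ with new blocks. A part with at most $k$ blocks becomes a single bag. All bags have size at most $k+2Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Choose an integer $i$, and then $Q\ge8$, so large that
\begin{equation}\label{eq:Q}
4\big(\lambda^i+2\lambda^2Q/2^i\big)\le\frac\gamma2\,(Q-7).
\end{equation}
We maintain a forest $F$, initially without edges, and a family of {\em live} blocks, initially all singletons. Each live block is a component of $F$. Loads refer to the live family.

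While $\load(x,\ell)>Q$ for some $x$ and some integer power of two $\ell$, take such a pair with the least $\ell$. A least $\ell$ exists, because loads are at most one at radii below the minimum distance. By (a), all loads at radii up to $2\ell$ are at most $\lambda^2Q$. By (b), choose $t\in[\ell,2\ell]$ with $|S_t|\le2\lambda^2Q$. Then do the following.
\begin{enumerate}
\item Pick a point of $B(x,2\ell)$ in each block of $S_t$, and add a minimum spanning tree of these points to $F$.
\item Replace the blocks of $S_t$, if there are any, by their union.
\item Remove the blocks of $I_t\setminus S_t$ from the live family.
\end{enumerate}
Each iteration reduces the number of live blocks, and only polynomially many radii are relevant. So the procedure takes polynomial time.

\medskip\noindent{\em Length of $F$.}
The total reach of the live blocks is initially at most $2d(H)$. The reach of the new block is at most $4\ell$ plus the reaches of at most three distinct blocks of $S_t$: two for the diameter and one for the longest edge. The other blocks of $I_t$ have total reach at least $(Q-3)\ell$, since $\load(x,\ell)>Q$. So an iteration reduces the total reach by at least $(Q-7)\ell$.

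To bound the new tree, cover $B(x,2\ell)$ by $\lambda^i$ balls of radius $2\ell/2^i$. Join the chosen points within each small ball, and then join the small balls. This costs at most $4\ell(\lambda^i+|S_t|/2^i)$. By \eqref{eq:Q}, that is at most $\gamma/2$ times the reduction in total reach. Hence $d(F)\le\gamma\,d(H)$.

\medskip\noindent{\em Treewidth.}
By (a), the final live family has all loads at most $\lambda Q$. In each iteration, the family $I_t$ by itself has all loads at most $\lambda^2Q$. We saw this for radii up to $2\ell$, and its load at any larger radius is at most $\load(x,2\ell)$. By Lemma~\ref{lem:sparse}, the graphs of all these families have treewidth $O(\lambda^4Q)$. Identifying $S_t$ to one vertex increases the treewidth of the graph of $I_t$ by at most one.

We can build $H/F$ from the graph of the final live family by going through the iterations backward. Each step adds the graph of $I_t$ with $S_t$ identified. By (b), this piece meets the graph built so far in at most one vertex, namely the component of $F$ that contains the blocks of $S_t$. A graph glued from pieces at single vertices has the largest treewidth of its pieces. So $H/F$ has treewidth $O(\lambda^4Q)$.
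\end{proof}

\section{{\em A Priori} TRP on Trees}

We run Algorithm~\ref{alg} again. By Section~\ref{sec:overall}, Theorem~\ref{thm:tree} follows from the two lemmas below. The tree is rooted at $r$.

\subsection{Analysis for the Last Phase.}

\begin{lemma}
On trees, the guarantee of Lemma~\ref{lem:last} can be achieved in polynomial time for fixed $\delta$ and $\bar W$.
\end{lemma}
\begin{proof}
Define $D$, $\theta$ and $U'$ as in Lemma~\ref{lem:last}, and treat $U\setminus U'$ in the same way. We only need a new way to round $U'$. Restrict the tree to the part spanned by $U'\cup\{r\}$, and let $\mu=\theta^2$.

The {\em trunk} consists of $r$ and the nodes whose subtree has weight at least $\mu$. It is a union of at most $\bar W/\mu$ paths from $r$, each of length at most $D/\theta$. So the size of a $\theta D$-net of the trunk is at most a function of $\theta$ and $\bar W$. The components left after deleting the trunk are {\em branches}, and each weighs less than $\mu$.

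For a vertex $v$, let $a(v)$ be its nearest trunk node. The {\em type} of $v$ consists of the net point nearest to $a(v)$ and a {\em height}, which is $d(v,a(v))$ rounded down to a multiple of $\theta D$. Each type of height zero forms one group. A vertex of positive height has $p_v<\mu$. So each other type can be divided into groups of weight at most $2\mu$, all but one of which weigh at least $\mu$. Place each group at a new leaf, attached to its net point by an edge whose length is its height. The number of locations is now at most a function of $\theta$ and $\bar W$.

Call a pair of vertices {\em exceptional} if they share a branch or a group of positive height. The distance of an exceptional pair changes by at most $4D/\theta$. Every other distance, including distances to $r$, changes by at most $4\theta D$. The exceptional partners of any vertex weigh at most $3\mu$. Thus, in every tour, $c_\tau(v)$ changes by at most
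$$p_v\,(4\theta D+3\mu\cdot4D/\theta)=16\,p_v\,\theta D .$$
By \eqref{eq:formula}, $\elat$ changes by at most $32\theta\bar W^2D$. We solve the new instance by enumeration, using Lemma~\ref{lem:merge}. The total error is at most $2\theta D+64\theta\bar W^2D\le\delta D$.
\end{proof}

\subsection{Analysis for the Other Phases.}

\begin{lemma}
On trees, the guarantee of Lemma~\ref{lem:heavy} can be achieved with $R_0=\Gamma^3$, in polynomial time for fixed $\Gamma$.
\end{lemma}
\begin{proof}
We use $W,T,\zeta,K,M_j$ from Section~\ref{sec:heavy}. By Lemma~\ref{lem:complete}, it suffices to find a schedule of value at most $\opt_R(U)+O(RT)$.

Discard the vertices farther than $T$ from $r$. Since $\len(\pi)\le T$, the probability that one of them is active is at most $1/2$. By \eqref{eq:qw}, they weigh at most $1$. The tree spanned by $r$ and the remaining vertices has length at most $nT$.

\medskip\noindent{\em A good schedule exists.}
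Restrict an optimal tour to the remaining vertices, and let $c$ and $x$ refer to this tour. Let $y(v)$ be the weight up to and including $v$. For $j=1,\dots,K$, the vertices with $j\zeta<y(v)\le(j+1)\zeta$ weigh at least $\zeta-1\ge\zeta/2$. Among them, let $t_j$ minimize $c(v)/p_v=\E[d(\mathrm{pred}(v),v)]$, and call the minimum $\delta_j$. By \eqref{eq:crude},
$$\sum_j\delta_j\le\frac{2\Gamma T}{\zeta/2}\le\frac{4T}\Gamma .$$

Cut the tour just after each $t_j$ to obtain $\xi_0,\dots,\xi_K$. Then $p(\xi_0)+\dots+p(\xi_{j-1})\ge j\zeta$. The last point visited before the cut at $t_j$ is at expected distance at most $\delta_j$ from $t_j$. So, with $\delta_0=\delta_{K+1}=0$,
$$\Lambda_j\le\delta_j+\delta_{j+1}+\sum_{v\in\xi_j}c(v),$$
where for $j=K$ we add the expected length of the return to $r$.

If $j<K$ and $v\in\xi_j$, then $x(v)\ge W-(j+2)\zeta$, so $M_j\le R+x(v)+2\zeta$. Also $M_K\le R+4\zeta$. By \eqref{eq:formula} and \eqref{eq:crude}, the value of the schedule is at most
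$$(1+4/\Gamma)\,\opt_R(U)+2\Gamma R\cdot2\sum_j\delta_j\le\opt_R(U)+O(RT).$$

\medskip\noindent{\em Computing a schedule.}
Enumerate $t_1,\dots,t_K$. Suppose that $\xi_j$ has vertex set $U_j$, and let $E_j$ be the edge set of the path from $t_j$ to $t_{j+1}$. A route from $t_j$ to $t_{j+1}$ uses each edge of $E_j$ at least once. It uses any other edge at least twice if that edge separates $t_j$ from an active vertex of $U_j$. A depth-first order from $t_j$ that moves toward $t_{j+1}$ last attains these bounds for all active sets at once. So the best order of $U_j$ has
\begin{equation}\label{eq:tree}
\Lambda_j=\sum_{e\in E_j}d(e)+2\sum_{e\notin E_j}d(e)\Big(1-\prod_{v\in U_{j,e}}(1-p_v)\Big),
\end{equation}
where $U_{j,e}$ is the part of $U_j$ that $e$ separates from $t_j$. It remains to choose the sets $U_j$.

Let $\eta=1/(n^2\Gamma^3)$. In \eqref{eq:tree}, replace $1-p_v$ by a power $(1-\eta)^{k_v}$ that differs from it by at most $\eta$, with an integer $0\le k_v\le1/\eta^2$. Each product changes by at most $n\eta$. So the value of each choice changes by at most $\Gamma^2\cdot2\Gamma R\cdot2nT\cdot n\eta=4RT$. In \eqref{eq:quota}, round each $p_v$ down to a multiple of $1/n$. This loses at most $1\le\zeta$, so the schedule above remains feasible.

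Enumerate the totals $\sum_{v\in U_j}k_v$ for all $j$. Using edges of length zero, make the tree binary with each vertex at its own leaf. At a leaf, the vertex is assigned to one $U_j$ or to none. The state of a node gives, for each $j$, the sum of the $k_v$ and the rounded weight of the part of $U_j$ below that node. The state of a parent is the sum of the states of its children.

For the edge $e$ above a node, $U_{j,e}$ is either the part of $U_j$ below the node or the rest of $U_j$. So the state and the totals determine the contribution of $e$ to \eqref{eq:tree}. For fixed $\Gamma$ there are polynomially many states. A bottom-up dynamic program therefore finds a cheapest choice that has the enumerated totals and satisfies \eqref{eq:quota} with the rounded weights. The best result over all enumerations is the required schedule.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AK} S.~Arora and G.~Karakostas. Approximation schemes for minimum latency problems. {\em SIAM J. Comput.} 32, 2003.

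\bibitem{BGK} Y.~Bartal, L.-A. Gottlieb and R.~Krauthgamer. The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. {\em SIAM J. Comput.} 45, 2016.

\bibitem{BJO} D.~Bertsimas, P.~Jaillet and A.~Odoni. A priori optimization. {\em Oper. Res.} 38, 1990.

\bibitem{BNPV} J.~Blauth, M.~Neuwohner, L.~Puhlmann and J.~Vygen. Improved guarantees for the a priori TSP. {\em ISAAC}, 2023.

\bibitem{Blum} A.~Blum, P.~Chalasani, D.~Coppersmith, B.~Pulleyblank, P.~Raghavan and M.~Sudan. The minimum latency problem. {\em STOC}, 1994.

\bibitem{Bod} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. {\em SIAM J. Comput.} 25, 1996.

\bibitem{BH} H.~L. Bodlaender and T.~Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. {\em SIAM J. Comput.} 27, 1998.

\bibitem{BLW} G.~Borradaile, H.~Le and C.~Wulff-Nilsen. Greedy spanners are optimal in doubling metrics. {\em SODA}, 2019. arXiv:1712.05007.

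\bibitem{CGRT} K.~Chaudhuri, B.~Godfrey, S.~Rao and K.~Talwar. Paths, trees, and minimum latency tours. {\em FOCS}, 2003.

\bibitem{vES} M.~van Ee and R.~Sitters. The a priori traveling repairman problem. {\em Algorithmica} 80, 2018.

\bibitem{GNN} I.~L. G{\o}rtz, V.~Nagarajan and F.~Navidi. Approximation algorithms for the a priori traveling repairman. arXiv:1901.06581, 2019.

\bibitem{Gottlieb} L.-A. Gottlieb. A light metric spanner. {\em FOCS}, 2015.

\bibitem{HM} S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. {\em SIAM J. Comput.} 35, 2006.

\bibitem{Jaillet} P.~Jaillet. {\em Probabilistic traveling salesman problems}. PhD thesis, MIT, 1985.

\bibitem{Klein} P.~N. Klein. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. {\em SIAM J. Comput.} 37, 2008.

\bibitem{RS} S.~Rao and W.~D. Smith. Approximating geometrical graphs via ``spanners'' and ``banyans''. {\em STOC}, 1998.

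\bibitem{ST} D.~Shmoys and K.~Talwar. A constant approximation algorithm for the a priori traveling salesman problem. {\em IPCO}, 2008.

\bibitem{Sitters02} R.~Sitters. The minimum latency problem is NP-hard for weighted trees. {\em IPCO}, 2002.

\bibitem{Sitters14} R.~Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. {\em SODA}, 2014; {\em SIAM J. Comput.} 50, 2021.

\bibitem{SD} D.~Skachkov and Y.~Dorn. An efficient polynomial-time approximation scheme for the weighted Euclidean minimum latency problem in fixed dimension. arXiv:2611.15425, 2026.

\end{thebibliography}

\end{document}
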